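# The Price of Standardization in Variable Clustering for Matrix Valued Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix valued data are usually standardized entry by entry before their rows and columns are clustered, but the existing optimality theory concerns raw data. We determine what this step costs in the latent variable model of Lee, Deng and Ning. Let there be $n$ observations, $p$ rows and $K_2$ column clusters, and let $\nu$ be the noise-to-signal ratio after averaging within a column cluster. For matrix normal latent variables, standardization multiplies the minimax separation by $1+\nu/\sqrt n$, up to constants. Clustering by weighted covariance differences can be inconsistent after standardization. We attain the optimal rate with a hierarchical algorithm that counts signs of sample tetrads. Within a cluster these signs are exactly fair coin flips, so the threshold is $\sqrt{10\log p}$ whatever the noise variances. For general latent covariances the worst-case factor is $1+(K_2/\log p)^{1/4}$, and we give conditions under which it disappears.

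*Keywords*: Clustering, matrix data, standardization, incidental parameters, tetrad, minimax rate

## 1 Introduction

In genomics and neuroimaging, each of $n$ subjects often contributes a $p\times q$ matrix, such as the expression of $p$ genes in $q$ tissues. The entries have their own measurement scales, and analysts routinely divide each by its sample standard deviation before looking for clusters. We ask how much information about the clusters this step destroys.

We observe $n$ independent copies of
$$X=AZB^T+\Gamma, \tag{1.1}$$
as in Lee, Deng and Ning (2021). Here $A\in\{0,1\}^{p\times K_1}$ and $B\in\{0,1\}^{q\times K_2}$ are membership matrices. The latent matrix $Z$ is centered Gaussian. The $\Gamma_{aj}\sim N(0,\sigma_{aj}^2)$, with $\sigma_{aj}>0$, are independent of each other and of $Z$. We take $\mathrm{Var}(Z_{kl})=1$, since clusters that differ only in scale are trivially lost by standardization. The target is the row partition $\mathcal G=\{G_1,\dots,G_{K_1}\}$.

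Building on Bunea et al. (2020), Lee, Deng and Ning cluster the rows by the covariance differences (COD) of $\Sigma_{p,W}=E(XWX^T)$. With the weight $W_O=B(B^TB)^{-2}B^T/K_2$ they obtain the rate $\sqrt{\log p/(nK_2)}$, in which $K_2$ is the gain from pooling column clusters. Their Section 5.2 recommends standardizing first. However, a standardized entry has loading $(1+\sigma_{aj}^2)^{-1/2}$ on its latent variable, so (1.1) generally ceases to hold. There are $pq$ unknown loadings with only $n$ observations each. This is an incidental parameter problem in the sense of Neyman and Scott (1948).

In the literature on vector data, unknown loadings are handled by Spearman's tetrads, the off-diagonal $2\times2$ minors of the covariance matrix. Wishart (1928) and Drton, Massam and Olkin (2008) computed their moments, and Silva et al. (2006) used them for clustering. Their Wald tests are irregular at weak correlations (Drton and Xiao, 2016), which Sturma, Drton and Leung (2024) address with incomplete U-statistics. The closest high-dimensional result is that of Bing, Bunea and Wegkamp (2023). They cluster from the correlation matrix using a score with error $\sqrt{\log(p\vee n)/n}$. These works do not pool column clusters with different loadings, and so give no gain from $K_2$.

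Our first contribution is the minimax separation for standardized data. Let $\nu$ bound the noise variance of a row averaged over a column cluster, and set
$$\delta_R=\sqrt{\frac{\nu(1+\nu)\log p}{nK_2}},\qquad \delta_N=\delta_R\Big(1+\frac{\nu}{\sqrt n}\Big),\qquad \delta_G=\delta_R\Big\{1+\Big(\frac{K_2}{\log p}\Big)^{1/4}\Big\}.$$
The rate for raw data is $\delta_R$. For standardized data in the matrix normal model it is $\delta_N$. For general latent covariances with $\nu\ge1$ and latent correlations at least $-1/2$, the worst-case rate over $B$ is $\delta_G$.

Our second contribution is an algorithm that attains the last two rates. Its calibration is exact in finite samples and requires no cross-validation.

Section 2 describes the algorithm and Section 3 gives the main results. Section 4 treats unknown $B$ and $\nu$. Section 5 covers general covariances and the case $n=1$, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

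**Notation.** We write $a\sim b$ if rows $a,b$ share a cluster. The $l$th column cluster is $[l]$, of size $m_l$. The letters $c,C$ denote positive universal constants, which may change between occurrences. Throughout, $p\ge4$ and $t=5\log p$. An estimator is *scale-free* if it is unchanged when each entry $(a,j)$ is multiplied by its own positive constant in all $n$ observations. Equivalently, it is a function of the standardized data.

## 2 Methodology

### 2.1 Weighted Covariances after Standardization

Recall that $\mathrm{COD}_\Sigma(a,b)=\max_{u\ne a,b}|\Sigma_{au}-\Sigma_{bu}|$. In both examples below there are two column clusters of equal size, the latent columns are independent, and $W$ is either $I_q/q$ or $W_O$. We consider the population weighted covariance of the standardized entries.

First take two independent row clusters, each with three rows of noise variances $5/4,\,5/4,\,15$. The loadings are $2/3,\,2/3,\,1/4$. The two noisy rows have COD $1/6$ with each other and at least $5/18$ with every other row. They are therefore merged with each other first, and no cut of the tree is correct.

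The weighted covariance need not even determine the partition. Take four rows in one cluster, with loadings $(2/3,2/3,1/3,1/3)$ in the first column cluster and $(1/3,1/3,2/3,2/3)$ in the second. The weighted covariance is $5/18$ within the pairs $\{1,2\}$ and $\{3,4\}$, and $4/18$ across them. The same matrix arises if these pairs are two clusters with latent correlation $4/5$ and all squared loadings equal $5/18$.

We must therefore remove the loadings within each column cluster before averaging.

### 2.2 Hierarchical Clustering via Tetrad Signs

Assume for now that $B$ is given. Let $n_0=3$, fix an integer $2\le r\le n-n_0$, and form $J=\lfloor n/(r+n_0)\rfloor$ disjoint batches of $r+n_0$ observations. Within a batch, let $\pi_{aj}\in\mathbb R^3$ hold the first three values of entry $(a,j)$, which we call the pilot. Let $x_{aj}\in\mathbb R^r$ hold the rest. Define
$$y_{al}=\sum_{j\in[l]}\frac{x_{aj}}{\|\pi_{aj}\|}.$$
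This is a scale-free version of the averaging performed by $W_O$. If $B=I_q$, no pilot is needed, and we take $n_0=0$ and $y_{al}=x_{al}$.

For batch $i$, column cluster $l$ and distinct rows $a,b,u,v$, let
$$s_{il}(a,b;u,v)=\operatorname{sign}\big(\langle y_{al},y_{ul}\rangle\langle y_{bl},y_{vl}\rangle-\langle y_{al},y_{vl}\rangle\langle y_{bl},y_{ul}\rangle\big),$$
$$s_{il}(a,b)=\operatorname{sign}\langle y_{al},y_{bl}\rangle .$$
Let $T(a,b;u,v)$ and $T(a,b)$ be the corresponding sums over $(i,l)$, divided by $\sqrt{JK_2}$. Our dissimilarity is
$$D(a,b)=\max\Big\{\max_{u,v}T(a,b;u,v),\ -T(a,b)\Big\}.$$
The inner maximum is over ordered pairs, so it is two-sided. The second term detects nearly opposite latent variables, whose tetrads nearly vanish.

> **Algorithm 1 (Hierarchical Algorithm with Tetrad Signs).**
> 1. Compute $D(a,b)$ for all $a\ne b$.
> 2. Build the single linkage tree of $D$.
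> 3. Cut the tree at $\sqrt{2t}=\sqrt{10\log p}$ to obtain $\hat{\mathcal G}$.

The algorithm is scale-free and takes $O(npq+np^4K_2)$ operations.

## 3 Theoretical Guarantees

### 3.1 Clustering Consistency of Algorithm 1

The threshold is justified without any assumption on the latent variables.

**Theorem 3.1.** *Let $Z^{(1)},\dots,Z^{(n)}$ have any joint distribution, independent of the Gaussian noise. If $a\sim b$, then for each $(u,v)$ the $JK_2$ signs $s_{il}(a,b;u,v)$ are independent and uniform on $\{-1,1\}$. With probability at least $1-1/(2p)$, we have $D(a,b)\le\sqrt{2t}$ for all $a\sim b$, so Algorithm 1 splits no true cluster.*

To separate different clusters we need some conditions. Put
$$U^{(l)}=\mathrm{Cov}(Z_{\cdot l}),\qquad \bar U=\frac1{K_2}\sum_lU^{(l)},\qquad \nu_{al}=\frac1{m_l^2}\sum_{j\in[l]}\sigma_{aj}^2 .$$
For $\nu>0$, $\kappa\ge1$ and $0<\delta\le2$, consider the following.

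- **(A1)** Every row cluster has at least two rows, and $\nu_{al}\le\nu$ for all $a,l$.
- **(A2)** $\mathrm{Cov}(\mathrm{vec}\,Z)\preceq\kappa\operatorname{diag}(U^{(1)},\dots,U^{(K_2)})$.
- **(A3)** $\max_h|\bar U_{kh}-\bar U_{k'h}|\ge\delta$ for all $k\ne k'$.

Under (A1), condition (A3) says that $\mathrm{MCOD}(\Sigma_{p,W_O})\ge\delta$ in the notation of Lee, Deng and Ning. For a given $B$, let $M_N(\delta)$ be the set of models satisfying (A1)–(A3) with $Z\sim\mathrm{MN}(0,U,V)$. Here $U,V$ are correlation matrices, possibly singular, and (A2) reads $\lambda_{\max}(V)\le\kappa$. Let $M_G(\delta)$ be the set of all models satisfying (A1)–(A3) in which every entry of every $U^{(l)}$ is at least $-1/2$.

We use the batch parameter
$$r=\min\{n-n_0,\ \lceil(1+\nu)^2\rceil\}. \tag{3.1}$$

**Theorem 3.2.** *Let $n\ge n_0+2$, $nK_2\ge C\kappa\log p$ and $\delta\ge C\sqrt\kappa\,\delta_N$. For every model in $M_N(\delta)$, Algorithm 1 with (3.1) returns $\mathcal G$ with probability at least $1-1/p$.*

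Five observations suffice when $K_2$ is large, and two suffice if $B=I_q$. For comparison, suppose all $\nu_{al}\asymp\nu$. Proposition 4.1 of Lee, Deng and Ning then requires $\delta\gtrsim(1+\nu)\sqrt{\log p/(nK_2)}$. Their guarantee is for raw data, with $\log p=o(n)$ and $V$ well conditioned. Theorem 3.2 matches that separation from standardized data when $1\le\nu\le\sqrt n$, and improves it by the factor $\sqrt\nu$ when $\nu<1$.

### 3.2 Minimax Optimality

Let $p\ge8$ in all lower bounds. We say that a class of estimators *fails* on a parameter space if each of them returns $\mathcal G$ with probability at most $e^{-\sqrt p/70}$ at some point of the space. The estimators may know $B,\nu,\kappa$ and $\delta$.

We first record the benchmark for raw data. Its second part is a version of Theorem 3.1 of Lee, Deng and Ning.

**Proposition 3.3.** *(i) If $\delta\le c\min(1,\delta_R)$, all estimators fail on $M_N(\delta)\cap M_G(\delta)$.*

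*(ii) Assume (A1)–(A3), $\nu\ge1$ and $\delta\ge C\sqrt\kappa\,\delta_R$. Then COD on raw data, with weight $W_O$ and threshold $\delta/2$, returns $\mathcal G$ with probability at least $1-1/p$.*

For $\nu<1$, the rate $\delta_R$ is attained on $M_N(\delta)$ by Theorem 3.2. The next result shows that the extra factor in that theorem is unavoidable.

**Theorem 3.4.** *For every $B$, $n$ and $\nu$, scale-free estimators fail on $M_N(\delta)$ whenever $\delta\le c\min(1,\delta_N)$.*

Thus, for bounded $\kappa$ and under the sample size conditions of Theorem 3.2, **standardization preserves the minimax rate exactly when $n\gtrsim\nu^2$**, as long as that rate tends to zero.

The loss can be large. If $\nu=n$ and $K_2\asymp n^2\log p$, raw data resolve a separation of order $n^{-1/2}$, while standardized data fail at a constant separation. Little heterogeneity is needed: in our construction, the noise variances within a column cluster differ by a factor $1+O(\sqrt\delta)$. The loss is also specific to matrix data. When $K_2=1$, the condition $\nu>\sqrt n$ already forces $\delta_R>1$.

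## 4 Some Practical Considerations

### 4.1 The One-Step Method

Model (1.1) always holds with singleton column clusters and latent matrix $ZB^T$, so Algorithm 1 can be run without knowing $B$. To benefit from averaging, first apply it to $X^T$, treating the rows of $X$ as singletons. Then use the resulting $\hat B$ to cluster the rows.

In the matrix normal model, put $\sigma^2=\max\sigma_{aj}^2$ and $\kappa'=\lambda_{\max}(AUA^T)$. Suppose that $q\ge4$, all $m_l\ge2$, $np\ge C\kappa'\log q$, and
$$\min_{l\ne l'}\max_h|V_{lh}-V_{l'h}|\ge C\Big(1+\frac{\sigma^2}{\sqrt n}\Big)\sqrt{\frac{\kappa'\sigma^2(1+\sigma^2)\log q}{np}} .$$
Theorem 3.2, applied with $Z^TA^T\sim\mathrm{MN}(0,V,AUA^T)$, gives $\hat B=B$ up to labels with probability at least $1-1/q$. On this event the second step coincides with the one that knows $B$. Hence Theorem 3.2 holds for the one-step method with probability $1-1/p-1/q$, and both steps may use the same data.

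### 4.2 Centering and Selecting $r$

If the entries are also centered, orthonormal contrasts of the observations give $n-1$ independent copies, up to entrywise scale. All results then apply with $n-1$ in place of $n$.

The choice of $r$ affects power but not validity. If $\nu$ is unknown, maximize $D$ over $r=2,4,8,\ldots\le n-n_0$ and take $t=5\log p+\log\log_2n$. The proof of Theorem 3.2 works for any $r\ge2$ between half of (3.1) and (3.1). By a union bound, the theorem remains true with $\log p$ replaced by $t$ in its hypotheses.

## 5 Further Extensions

### 5.1 General Latent Covariances

In the matrix normal model, a population tetrad has the same sign in every column cluster. In general the signs vary and may cancel. We therefore also compute
$$S_l=\sum_{i=1}^Js_{il}(a,b;u,v),\qquad Q(a,b;u,v)=\sum_l\big(S_l^2/J-1\big).$$
**Algorithm 2** is Algorithm 1 with $D(a,b)$ reset to $\infty$ whenever some $Q(a,b;u,v)$ exceeds $2\sqrt{K_2t}+2t$.

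**Theorem 5.1.** *Let $\nu\ge1$.*

*(i) If $n\ge n_0+2$ and $\delta\ge C\sqrt\kappa\,\delta_G$, then for every $B$, Algorithm 2 with (3.1) returns $\mathcal G$ with probability at least $1-2/p$ on $M_G(\delta)$.*

*(ii) If at least half of the column clusters are singletons and $\delta\le c\min(1,\delta_G)$, scale-free estimators fail on $M_G(\delta)$.*

In the worst case, then, standardization reduces the gain from $K_2^{1/2}$ to $K_2^{1/4}$, however large $n$ is. Some condition on $B$ is needed in (ii), because replicated columns make the loadings estimable.

**Proposition 5.2.** *Let $\nu\ge1$, all $m_l\ge3$, $n\ge C\nu^2\log(pq)$ and $\delta\ge C\sqrt\kappa\,\delta_R$. Then some scale-free estimator returns $\mathcal G$ with probability at least $1-3/p$ for every model satisfying (A1)–(A3).*

### 5.2 A Single Observation

By Proposition 3.3, one raw observation suffices when $K_2$ is large. For standardized data with $B=I_q$, the two observations required by Theorem 3.2 are necessary.

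**Proposition 5.3.** *Let $n=1$ and $B=I_q$. For each $\nu>0$ there is $\delta_0(\nu)>0$ such that scale-free estimators fail on $M_N(\delta_0)$ for every $q$.*

## 6 Discussion

Standardization can invalidate covariance differences at any sample size. In the matrix normal model, tetrad signs repair this at no cost in rate when $n\gtrsim\nu^2$. Below that level every method pays the factor $\nu/\sqrt n$.

Our parameter spaces leave $K_1$ unrestricted, and the least favorable models have many small row clusters. We have not determined the rates when all row clusters are large. The same is true of $M_G(\delta)$ in the cases between Theorem 5.1(ii) and Proposition 5.2. The exact calibration uses Gaussian noise. Constants have not been optimized, and we report no numerical experiments.

# Supplementary Material

Write $K=K_2$, $L=(\log p)/K$ and $\omega=\nu(1+\nu)$.

## A Clustering Consistency

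Fix a batch and a column cluster $l$, and condition on the pilots. Put $w_j=1/\|\pi_{aj}\|$. For $a\in G_k$,
$$\tilde y_a:=\frac{y_{al}}{\sum_{j\in[l]}w_j}=z_{kl}+\hat\nu_a^{1/2}\xi_a,\qquad \hat\nu_a=\frac{\sum_{j\in[l]}w_j^2\sigma_{aj}^2}{(\sum_{j\in[l]}w_j)^2}. \tag{A.1}$$
Here $z_{kl}\in\mathbb R^r$ holds the latent values, and the $\xi_a\sim N(0,I_r)$ are independent of each other and of the latent values. Replacing $y$ by $\tilde y$ changes none of the signs. When no pilot is used, (A.1) holds with $w_j=1$.

### A.1 Proof of Theorem 3.1

Condition also on all latent variables. Different pairs $(i,l)$ are then independent. For $a\sim b$, set
$$e=\tilde y_b-\tilde y_a,\qquad f=\frac{\hat\nu_b\tilde y_a+\hat\nu_a\tilde y_b}{\hat\nu_a+\hat\nu_b}.$$
The vector $e$ is centered Gaussian and independent of $(f,\tilde y_u,\tilde y_v)$. The $2\times2$ map $(\tilde y_a,\tilde y_b)\mapsto(f,e)$ has determinant one, so the sample tetrad equals
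$$\langle f,\tilde y_u\rangle\langle e,\tilde y_v\rangle-\langle f,\tilde y_v\rangle\langle e,\tilde y_u\rangle .$$
This is odd in $e$, and it is almost surely nonzero because $r\ge2$. Its sign is therefore fair.

Given $\tilde y_b=y$, the mean of $s_{il}(a,b)$ is $2\Phi\{\langle z_{kl},y\rangle/(\hat\nu_a^{1/2}\|y\|)\}-1$. This is odd in $y$ and positive exactly when $\langle z_{kl},y\rangle>0$. For such $y$, the density of $\tilde y_b$ is larger at $y$ than at $-y$. Hence $s_{il}(a,b)$ has nonnegative conditional mean.

By Hoeffding's inequality, each statistic entering $D(a,b)$ exceeds $\sqrt{2t}$ with probability at most $p^{-5}$. There are at most $p^4/2$ such statistics in total. ∎

### A.2 The Mean of a Tetrad Sign

**Lemma A.1.** *Let $Y_1,Y_2\in\mathbb R^{r\times2}$ with $r\ge2$, and let $(Y_1,Y_2)$ have i.i.d. $N(0,\Omega)$ rows with $\Omega\succ0$. Let $\rho_1\ge\rho_2$ be the canonical correlations, and let $\psi=E\operatorname{sign}\det(Y_1^TY_2)$. Then $\psi$ has the sign of $\det\Omega_{12}$, and*
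$$|\psi|\ge c\,(1\wedge\sqrt r\rho_1)(1\wedge\sqrt r\rho_2).$$

*Proof.* Multiplying $Y_1$ or $Y_2$ on the right by an invertible matrix multiplies both determinants by the same factor. We may thus assume $\Omega_{11}=\Omega_{22}=I$ and $\Omega_{12}=R=\operatorname{diag}(\rho_1,\rho_2)$. Put $H=(Y_2^TY_2)^{1/2}$. Regressing $Y_1$ on $Y_2$, as in Section 5 of Drton, Massam and Olkin (2008), gives
$$Y_2^TY_1=H(F+G)(I-R^2)^{1/2},\qquad F=HR(I-R^2)^{-1/2},$$
where $G$ is a $2\times2$ standard Gaussian matrix independent of $H$.

We have $\det F\ge0$, and the singular values of $F$ satisfy $f_i\ge\lambda_{\min}(H)\rho_i$. By rotational invariance, $\det(F+G)$ is distributed, given $H$, as $(f_1+g_1)(f_2+g_2)-g_3g_4$, with independent standard normal $g_i$. The function $\chi(x)=E\operatorname{sign}(x-g_3g_4)$ is odd and strictly increasing. With $\phi$ the standard normal density, the conditional mean sign is
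$$\int_0^\infty\!\!\int_0^\infty\chi(x_1x_2)\prod_{i=1}^2\{\phi(x_i-f_i)-\phi(x_i+f_i)\}\,dx_1dx_2 .$$
The integrand is nonnegative, and it vanishes if $\rho_2=0$. Restricting to $x_1,x_2\ge1$ gives the lower bound
$$\chi(1)\prod_iP(|g_i-1|\le f_i\mid H)\ge c\prod_i(1\wedge f_i).$$
Finally, $P(\lambda_{\min}(H)\ge\sqrt r/2)$ is positive for each $r\ge2$ and tends to one, so it is bounded below. ∎

**Lemma A.2.** *Assume (A1) and $2\le r\le2(1+\nu)^2$. Let distinct rows $a,b,u,v$ lie in clusters $k,k',h,h'$. Write $U=U^{(l)}$ and $\tau_l=U_{kh}U_{k'h'}-U_{kh'}U_{k'h}$. Then $\psi_l=Es_{il}(a,b;u,v)$ has the sign of $\tau_l$, and*
$$|\psi_l|\ge\frac{c\,r\,|\tau_l|}{\sqrt{(1-U_{kk'}^2+\omega)(1-U_{hh'}^2+\omega)}}. \tag{A.2}$$
*If $U_{kk'}\le-1/2$, then $Es_{il}(a,b)\le-c\sqrt r/(1+\nu)$.*

*Proof.* Let $m=m_l$. Jensen's inequality gives
$$\hat\nu_a\le m^{-3}\Big(\sum_jw_j^2\sigma_{aj}^2\Big)\Big(\sum_jw_j^{-2}\Big),\qquad m^{-3}\sum_j\frac{\sigma_{aj}^2}{1+\sigma_{aj}^2}\,\sum_j(1+\sigma_{aj}^2)\le\nu_{al}. \tag{A.3}$$
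Now $w_j^{-2}\sim(1+\sigma_{aj}^2)\chi^2_3$ and $E(1/\chi_3^2)=1$. By Cauchy–Schwarz, $E\hat\nu_a^{1/2}\le\sqrt{3\nu}$. By Markov's inequality, with probability at least $1/2$ all four rows have $\hat\nu\le\nu':=192\nu$. Without a pilot this event is certain.

Given the pilots, Lemma A.1 applies to $(\tilde y_a,\tilde y_b)$ and $(\tilde y_u,\tilde y_v)$, with $\det\Omega_{12}=\tau_l$. The conditional mean always has the sign of $\tau_l$, so it suffices to bound it on the event above.

Raising the four noise variances to $\nu'$ multiplies $\Omega_{11}^{-1/2}\Omega_{12}\Omega_{22}^{-1/2}$ on each side by a contraction. The resulting canonical correlations therefore satisfy $\rho_i'\le\rho_i$. They also satisfy
$$\rho_1'\le1\wedge\frac2{\nu'},\qquad \rho_1'\rho_2'=\frac{|\tau_l|}{\sqrt{\{(1+\nu')^2-U_{kk'}^2\}\{(1+\nu')^2-U_{hh'}^2\}}}.$$
Since $\sqrt r\rho_1'\le3$, Lemma A.1 gives the lower bound $cr\rho_1'\rho_2'$. As $(1+\nu')^2-1\le C\omega$, this proves (A.2).

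For the last claim, let $\varrho<0$ be the correlation of a coordinate of $\tilde y_a$ with that of $\tilde y_b$, given the pilots. The conditional mean sign is $E\{2\Phi(\varrho\sqrt{\chi_r^2}/\sqrt{1-\varrho^2})-1\}\le-c(1\wedge\sqrt r|\varrho|)$. On the same event, $|\varrho|\ge1/\{2(1+\nu')\}$. ∎

### A.3 Proof of Theorem 3.2

We use Theorem 1(i) of Chen, Dafnis and Paouris (2015). It states that if centered jointly Gaussian vectors $\mathbf X_1,\dots,\mathbf X_K$ have covariance at most $\kappa$ times its block diagonal part, then for measurable $f_l$,
$$E\exp\sum_lf_l(\mathbf X_l)\le\prod_l\big(Ee^{\kappa f_l(\mathbf X_l)}\big)^{1/\kappa}. \tag{A.4}$$
By (A2), this applies when $\mathbf X_l$ consists of all data in column cluster $l$. Batches are independent, so Hoeffding's lemma and (A.4) give $Ee^{\lambda(T-ET)}\le e^{\kappa\lambda^2/2}$ for each statistic $T$.

It therefore suffices to find, for each $a\nsim b$, a statistic entering $D(a,b)$ whose mean exceeds $2\sqrt{2\kappa t}$. Then $D(a,b)>\sqrt{2t}$ except with probability $p^{-5}$, and a union bound with Theorem 3.1 finishes the proof.

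Let $a\in G_k$, $b\in G_{k'}$ and $\rho=U_{kk'}$. Pick further rows $a'\sim a$ and $b'\sim b$. The pair $(u,v)=(a',b')$ has tetrad $1-\rho^2$. For $v$ in a third cluster $G_h$, the tetrads of $(a',v)$ and $(b',v)$ sum to
$$(U_{k'h}-\rho U_{kh})+(\rho U_{k'h}-U_{kh})=(1+\rho)(U_{k'h}-U_{kh}). \tag{A.5}$$
Note also that $J\ge n/(5r)$ and $r\ge c\min\{n,(1+\nu)^2\}$. Let $C_*$ be the constant in the hypotheses.

*Case 1: $\rho<-1/2$.* Lemma A.2 gives $-ET(a,b)\ge c\sqrt{nK}/(1+\nu)$. For $\nu\le1$ this is at least $c\sqrt{C_*\kappa\log p}$, by the sample size condition. For $\nu>1$ it is at least $cC_*\sqrt{\kappa\log p}$, because $2\ge\delta\ge C_*\sqrt\kappa\,\delta_R$.

*Case 2: $1-\rho^2\ge\omega$.* By (A.2), $ET(a,b;a',b')\ge cr\sqrt{JK}\ge c\sqrt{nK}\ge c\sqrt{C_*\kappa\log p}$.

*Case 3: $\rho\ge-1/2$ and $1-\rho^2<\omega$.* Choose $h$ as in (A3). If $h\in\{k,k'\}$, then $1-\rho^2\ge\delta/2$. Otherwise (A.5) supplies a tetrad of magnitude at least $\delta/4$. In either case, order $(u,v)$ so that the tetrad is positive. Using (A.2) and $1+\omega\le(1+\nu)^2$,
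$$ET(a,b;u,v)\ge\frac{c\,\delta\sqrt{nKr}}{\sqrt\omega\,(1+\nu)}\ge\frac{c\,\delta}{\delta_N}\sqrt{\log p}\ge cC_*\sqrt{\kappa\log p}.$$

Taking $C_*$ large completes the proof. ∎

### A.4 Proof of Theorem 5.1(i)

Suppose $a\sim b$. For a standard normal $g$ and $0\le\lambda<1/2$, Theorem 3.1 gives
$$Ee^{\lambda S_l^2/J}=Ee^{g\sqrt{2\lambda/J}\,S_l}\le Ee^{\lambda g^2}.$$
The $S_l$ are independent, so the Chernoff bound for $\chi_K^2$ (Laurent and Massart, 2000, Lemma 1) yields $P(Q>2\sqrt{Kt}+2t)\le e^{-t}$. Thus no cluster is split, except with probability $1/p$.

Suppose $a\nsim b$, and keep the notation of Section A.3. Choose $h$ as in (A3), and put $d_l=U^{(l)}_{k'h}-U^{(l)}_{kh}$ and $\rho_l=U^{(l)}_{kk'}$. Then $\sum_ld_l^2\ge K\delta^2$. Since $\nu\ge1$, (A.2) gives $|\psi_l|\ge cr|\tau_l|/\nu^2$. The hypothesis gives
$$nK\delta^2/\nu^2\ge C_*^2\kappa\big(\log p+\sqrt{K\log p}\big). \tag{A.6}$$

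If $J=1$, then $r\ge n/5$. By Cauchy–Schwarz, $d_l^2\le2(1-\rho_l)\le4(1-\rho_l^2)$. Hence $ET(a,b;a',b')\ge cn\sqrt K\delta^2/\nu^2$. By (A.6) this exceeds $2\sqrt{2\kappa t}$, which suffices as before.

If $J\ge2$, then $r\ge\nu^2$. Some fixed pair $(u,v)$ has $\sum_l\tau_l^2\ge K\delta^2/16$. To see this, use $(a',b')$ if $h\in\{k,k'\}$, and otherwise use (A.5) and the triangle inequality. Put $\mu_l=\sqrt J\psi_l$ and $M=\sum_l\mu_l^2$. Then
$$M\ge cnK\delta^2/\nu^2,\qquad EQ=(J-1)\sum_l\psi_l^2\ge M/2 .$$

Write $S_l/\sqrt J=\mu_l+w$. Then $Ee^{\lambda w}\le e^{\lambda^2/2}$, and hence $Ew^4\le16$. For $\lambda\ge0$, Cauchy–Schwarz and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
$$Ee^{-\lambda(2\mu_lw+w^2-Ew^2)}\le e^{4\lambda^2\mu_l^2+16\lambda^2}.$$
By (A.4), $Ee^{-\lambda(Q-EQ)}\le e^{16\kappa\lambda^2(K+M)}$. So $Q\ge M/2-8\sqrt{\kappa t(K+M)}$ except with probability $e^{-t}$. By (A.6), this exceeds $2\sqrt{Kt}+2t$ for large $C_*$. A union bound over pairs of rows completes the proof. ∎

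### A.5 Proof of Proposition 3.3(ii)

For rows $a\ne u$, let $F_l$ be the sample mean of the product of their averages over $[l]$. These products have sub-exponential norm at most $C\nu$, so
$$\log Ee^{\lambda(F_l-EF_l)}\le C\lambda^2\nu^2/n\qquad\text{for }|\lambda|\le cn/\nu. \tag{A.7}$$
By (A.4) and Chernoff's bound, with probability at least $1-2e^{-t}$,
$$\Big|\frac1K\sum_l(F_l-EF_l)\Big|\le C\nu\Big(\sqrt{\frac{\kappa t}{nK}}+\frac{\kappa t}{nK}\Big)\le\frac\delta{10}.$$
The last inequality uses $C_*\sqrt\kappa\,\delta_R\le\delta\le2$. The mean $K^{-1}\sum_lEF_l$ is the corresponding entry of $\bar U$. After a union bound, every sample COD is within $\delta/5$ of its population value, so the threshold $\delta/2$ recovers $\mathcal G$. ∎

### A.6 Proof of Proposition 5.2

We estimate the reciprocal loadings with exponentially small bias, using the familiar device of a Taylor expansion with sample splitting (see Koltchinskii and Li, 2023). Split the sample into nine parts of size $\lfloor n/9\rfloor$, and put $\varepsilon=\nu/\sqrt n$.

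*Preliminary scaling.* Let $w_{aj}^{-2}$ be the mean square of entry $(a,j)$ in the first part. With probability at least $1-1/p$, all $w_{aj}^2(1+\sigma_{aj}^2)$ lie in $[1/2,2]$. Cut each $[l]$ into three pieces of size at least $m_l/5$, and sum $w_{aj}X_{aj}$ over each piece. For each $(a,l)$ this gives three scale-free variables $y_i=\theta_i(Z_{kl}+e_i)$. By (A.3), $\mathrm{Var}(e_i)\le100\nu$.

By Bernstein's inequality, the second part estimates every $\mu_{ii'}=\theta_i\theta_{i'}$, $i\ne i'$, with relative error at most $1/200$, except with probability $1/p$. Divide $y_1$ by $(\hat\mu_{12}\hat\mu_{13}/\hat\mu_{23})^{1/2}$, and treat $y_2,y_3$ likewise. The new loadings satisfy $|\theta_i-1|\le0.01$. We condition on these two parts and assume both events hold.

*Estimating $(\theta_1\theta_2)^{\pm1/2}$ from a fresh part.* Let $x=\theta_1\theta_2-1$, so $|x|\le0.03$. Let $d=\lfloor c_1/\varepsilon^2\rfloor$ with $c_1$ small. For each $1\le j\le d$, cut the part into $j$ batches of equal size, discarding any remainder. Let $W_{j1},\dots,W_{jj}$ be the batch means of $y_1y_2-1$, and define
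$$g=\sum_{j=0}^d\binom{\pm1/2}{j}\prod_{i=1}^jW_{ji}.$$
Its bias for $(1+x)^{\pm1/2}$ is at most $0.03^{d}$. Also $Eg^2\le C$, because $EW_{ji}^2\le x^2+Cj\varepsilon^2\le1/4$.

Let $\xi_j=j^{-1}\sum_i|W_{ji}-x|$. This is a maximum of $2^j$ signed averages, so Bernstein's inequality gives $P(\xi_j>y)\le2^je^{-cy^2/\varepsilon^2}$ for $0<y\le1$. For small $c_1$, the event $\mathcal E=\{\max_j\xi_j\le0.07\}$ therefore fails with probability at most $Ce^{-c/\varepsilon^2}$. On $\mathcal E$, the arithmetic–geometric mean inequality gives
$$\Big|\prod_iW_{ji}-x^j\Big|\le(|x|+\xi_j)^j-|x|^j\le j\,10^{1-j}\xi_j ,$$
and in particular $g\in[0,2]$.

Clip $g$ to $[0,2]$. By Cauchy–Schwarz, the clipped estimator has bias at most $Ce^{-c/\varepsilon^2}$. Its error has sub-Gaussian norm at most $C\varepsilon$, since $\|\xi_j1_{\mathcal E}\|_{\psi_2}\le C\sqrt j\,\varepsilon$ and $\|1_{\mathcal E^c}\|_{\psi_2}\le C\varepsilon$.

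*Conclusion.* We have $1/\theta_1=(\theta_2\theta_3)^{1/2}(\theta_1\theta_2)^{-1/2}(\theta_1\theta_3)^{-1/2}$. Three parts thus give a bounded estimator $g_{al}$ of $1/\theta_1$ with the same bias and sub-Gaussian bounds. Three more give an independent copy $g'_{al}$.

For $a\ne u$, let $F_l$ be $g_{al}g'_{ul}$ times the mean, over the last part, of the product of the variables $y_1$ for $(a,l)$ and $(u,l)$. Conditioning on $g_{al}g'_{ul}$ shows that $F_l$ satisfies (A.7). Its bias for the corresponding entry of $U^{(l)}$ is at most $Ce^{-c/\varepsilon^2}\le C\varepsilon/q\le\delta/10$. By the argument of Section A.5, the averages $K^{-1}\sum_lF_l$ all have error at most $\delta/5$, with probability at least $1-1/p$. Applying COD to them with threshold $\delta/2$ recovers $\mathcal G$. ∎

## B Minimax Lower Bounds

### B.1 A Common Reduction

Form $N=\lfloor(p-2)/6\rfloor\ge p/13$ groups of six rows. The remaining rows form one independent cluster. Latent variables are independent across groups and column clusters, so (A2) holds.

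Each group receives an independent fair bit. Under bit 0 its clusters are $\{1,2,3,4\},\{5,6\}$. Under bit 1 they are $\{1,2\},\{3,4\},\{5,6\}$. Given the bits, any further parameters are drawn independently across groups and column clusters.

We describe a group by the signals of its six rows in one column cluster, in terms of independent standard normals $z,z',z''$. Unless stated otherwise, each entry has noise variance $m_l\nu/2$. The row averages over $[l]$ are then sufficient and have noise variance $\nu/2$. Against a scale-free estimator we may use signals with positive loadings other than one. Dividing each entry by its loading restores model (1.1) and leaves the output unchanged.

Let $\mathcal A=\int\sqrt{dP_0\,dP_1}$ be the affinity between the laws of one group's data under the two bits. It is a product over column clusters. By Le Cam's inequality, the Bayes error for one bit is at least $\mathcal A^2/4$. If $\mathcal A\ge p^{-1/4}$, the Bayes probability of recovering all bits is at most
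$$\big(1-p^{-1/2}/4\big)^N\le e^{-\sqrt p/52}\le0.99\,e^{-\sqrt p/70}.$$
It thus suffices to show that $\mathcal A\ge p^{-1/4}$ and that the prior gives the parameter space probability at least $0.99$.

We always have $\delta\le1/8$. Apart from $\{1,2\}$ and $\{3,4\}$ within a group, distinct clusters will have latent correlations of magnitude at most $1/2$. They then satisfy (A3) with $h=k$.

The next lemma is a second moment calculation of the kind used by Cai and Ma (2013).

**Lemma B.1.** *Let $\bar\Omega\succeq(\nu/2)I$. For $i=0,1$, let $P_i$ be the mixture of $N(0,\bar\Omega+\Delta_i)^{\otimes n}$ over a random symmetric matrix $\Delta_i$ with $E\Delta_i=0$ and $\|\Delta_i\|_F\le\gamma\nu/2$. If $n\gamma^2\le1/4$, the affinity of $P_0$ and $P_1$ is at least $e^{-8n^2\gamma^4}$.*

*Proof.* Let $\bar P=N(0,\bar\Omega)^{\otimes n}$ and $R=\bar\Omega^{-1/2}\Delta_i\bar\Omega^{-1/2}$, and let $R'$ be an independent copy of $R$. Since $\|R\|_F\le\gamma\le1/2$, Gaussian integration and the logarithmic series give
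$$1+\chi^2(P_i,\bar P)=E\det(I-RR')^{-n/2}\le E\exp\Big\{\frac n2\operatorname{tr}(RR')+\frac n2\gamma^4\Big\}.$$
The trace is centered and bounded by $\gamma^2$. By Hoeffding's lemma, the right side is at most $e^{n^2\gamma^4}\le1+2n^2\gamma^4$. Hence $\int(\sqrt{dP_i}-\sqrt{d\bar P})^2\le2n^2\gamma^4$. By the triangle inequality, the affinity is at least $1-4n^2\gamma^4\ge e^{-8n^2\gamma^4}$. ∎

### B.2 Proof of Proposition 3.3(i)

Under bit 0 use the signals $(z,z,z,z,z',z')$. Under bit 1 replace the third and fourth by $\sqrt{1-\delta^2}\,z+\delta z'$. Condition (A3) holds with $G_h=\{5,6\}$, so all these models lie in $M_N(\delta)\cap M_G(\delta)$.

Consider one observation in one column cluster. Revealing $(z,z')$ bounds the Kullback–Leibler divergence by $4\delta^2/\nu$. Also, the two covariance matrices $\Omega_0,\Omega_1\succeq(\nu/2)I$ differ by a matrix $\Delta$ with $\|\Delta\|_F^2\le16\delta^2$. The symmetrized divergence is therefore
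$$\tfrac12\operatorname{tr}(\Omega_0^{-1}\Delta\Omega_1^{-1}\Delta)\le32\delta^2/\nu^2 .$$
The smaller of the two bounds is at most $C\delta^2/\omega$. Since the affinity is at least $e^{-\mathrm{KL}/2}$, we get $\mathcal A\ge e^{-CnK\delta^2/\omega}\ge p^{-1/4}$. ∎

### B.3 Proof of Theorem 3.4

If $\nu\le\sqrt n$, then $\delta_N\le2\delta_R$. If $\nu>\sqrt n$ and $L>1$, then $\delta_R>1$. Proposition 3.3(i) covers both cases. We may thus assume $\nu>\sqrt n$ and $L\le1$, so that $\delta_N\le3\nu^2\sqrt L/n$.

Let $\rho=1-\delta$ and $\eta=\sqrt{1-\rho^2}\le\sqrt{2\delta}\le1/2$. Put $\theta_\pm=\sqrt{1\pm\eta}$, and let $\zeta$ be a fair sign. Use the signals
$$\text{bit 0:}\quad(\theta_\zeta z,\ \theta_\zeta z,\ \theta_{-\zeta}z,\ \theta_{-\zeta}z,\ z',\ z'), \tag{B.1}$$
$$\text{bit 1:}\quad(z,\ z,\ \rho z+\eta z'',\ \rho z+\eta z'',\ z',\ z'). \tag{B.2}$$
After division by the loadings, the noise level is at most $(\nu/2)/(1-\eta)\le\nu$. Under bit 1, (A3) holds because $1-\rho=\delta$. So the rescaled models lie in $M_N(\delta)$.

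Let $\bar\Omega$ be the covariance of the row averages under (B.2). Since $\theta_+\theta_-=\rho$ and $E\theta_\zeta^2=1$, the covariance under (B.1) has mean $\bar\Omega$. It differs from $\bar\Omega$ in eight entries, each by $\pm\eta$. We take $\gamma=8\eta/\nu$ in Lemma B.1. This is allowed because $n\gamma^2\le128n\delta/\nu^2$ is at most a small multiple of $\sqrt L$. Therefore
$$\mathcal A\ge\exp(-CKn^2\delta^2/\nu^4)\ge p^{-1/4}.\qquad∎$$

### B.4 Proof of Theorem 5.1(ii)

Fix a large constant $C_0$. If $K<C_0\log p$, then $\delta_G\le C\delta_R$ and Proposition 3.3(i) applies. Otherwise $L\le1$ and $\delta_G\le3\nu L^{1/4}/\sqrt n$. Put $\eta=1764\,\delta$, which we may assume is at most $1/2$, and put $\rho=\sqrt{1-\eta^2}$.

In column clusters that are not singletons, use $(z,z,z,z,z',z')$ under both bits. In the singletons, use (B.1) with this $\eta$ under bit 0. Under bit 1 use
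$$(z,\ z,\ \rho z+\zeta\eta z',\ \rho z+\zeta\eta z',\ \theta z',\ z'/\theta).$$
Here $(\zeta,\theta)$ equals $(1,1)$, $(-1,\frac{11}{10})$ or $(-1,\frac{10}{11})$ with probabilities $\frac{221}{441}$, $\frac{110}{441}$ and $\frac{110}{441}$. Thus
$$E(\zeta\theta)=E(\zeta/\theta)=0,\qquad E\zeta=1/441. \tag{B.3}$$
Adjust the noise in rows 5 and 6 so that their total variances remain $1+\nu/2$. As $\nu\ge1$, the adjusted noise variances are positive. After division by the loadings they are at most $1.21(1+\nu/2)-1\le\nu$.

Under bit 1, the cluster $\{5,6\}$ separates $\{1,2\}$ from $\{3,4\}$ by $\eta K^{-1}|\sum_l\zeta_l|$, where the sum has at least $K/2$ terms. By Hoeffding's inequality, this is at least $\delta$ except with probability $e^{-cK}$. For large $C_0$, a union bound over groups puts the rescaled model in $M_G(\delta)$ with probability at least $0.99$.

By (B.3), the mean covariance under bit 1 is the matrix $\bar\Omega$ of (B.2), as it is under bit 0. Both deviations have Frobenius norm at most $4\eta$. With $\gamma=8\eta/\nu$, the quantity $n\gamma^2$ is again at most a small multiple of $\sqrt L$. Lemma B.1 gives
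$$\mathcal A\ge\exp(-CKn^2\delta^4/\nu^4)\ge p^{-1/4}.\qquad∎$$

### B.5 Proof of Proposition 5.3

With $n=1$, a scale-free estimator sees only the signs of the entries. Use the signals (B.2), with $\rho=1$ under bit 0 and $\rho=1-\delta_0$ under bit 1. Give rows $1,\dots,4$ the noise variances $\beta_a^{-2}$, where $\beta\in O=(\nu^{-1/2},\infty)^4$. The odd moments of the four signs vanish. Their law is therefore determined by the vector $\mathbf m(\beta,\rho)\in\mathbb R^7$ of moments indexed by sets $S$ of size two or four.

For $\rho=1$,
$$\mathbf m_S(\beta,1)=E\prod_{a\in S}\{2\Phi(\beta_az)-1\}.$$
These functions are nonzero and real analytic on $\mathbb R^4$, since the integral converges locally uniformly for complex $\beta$ with $\|\operatorname{Im}\beta\|<1$. Each is odd in $\beta_a$ for $a\in S$ and even in the other coordinates. So these seven functions and the constant function are linearly independent on $\mathbb R^4$, and by analyticity also on $O$.

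It follows that there are $\beta^1,\dots,\beta^8\in O$ whose images $\mathbf m(\beta^i,1)$ are the vertices of a nondegenerate simplex. By continuity, $\frac18\sum_i\mathbf m(\beta^i,1-\delta_0)$ lies in this simplex for some small $\delta_0>0$ depending only on $\nu$. Under bit 1, draw $\beta$ uniformly from the eight points. Under bit 0, draw it with the barycentric weights of that point of the simplex. The signs then have the same law under both bits, so $\mathcal A=1$. ∎
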